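# A forward-backward-forward algorithm with memory for generalized variational inequalities with an unknown transformation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the generalized variational inequality $\langle F(x),\phi(y)-\phi(x)\rangle\ge0$ in a Hilbert space when $F$ can be evaluated but $\phi$ cannot. We assume that a solution exists, that $F$ is Lipschitz and $\phi$-monotone, and that $\phi$ is a strongly monotone Lipschitz bijection of the feasible set which preserves normal cones. The last property is automatic on the whole space, on boxes and on products of simplices. Let $\theta<\pi/2$ be a sector angle of $\phi$; it measures asymmetry and can be taken to be zero for gradients. Given bounds on the constants, our algorithm converges strongly and reaches residual $\varepsilon$ with $O(\varepsilon^{-p})$ evaluations of $F$, where $p=\pi/(\pi-2\theta)$. No deterministic method has a better dimension-free order. For the split problem on the whole space, with $F$ inverse strongly $\phi$-monotone and a monotone Lipschitz second operator, the exact deterministic order is $\varepsilon^{-2p}$.

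2020 *Mathematics Subject Classification.* 47J25, 47J20, 65K15, 68Q25.

Key words and phrases. *Generalized variational inequality, split problem, hidden monotonicity, forward-backward-forward algorithm, oracle complexity.*

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $F:C\to H$ and $\phi:C\to C$, the generalized variational inequality ([19]) asks for $x^\dagger\in C$ with

$$\langle F(x^\dagger),\phi(y)-\phi(x^\dagger)\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{Sol}(C,F,\phi)$ for the set of such points. The following terms are used when the stated inequality holds for all $x,y\in C$:

(i) $\phi$ is $\tau$-strongly monotone if $\langle\phi(x)-\phi(y),x-y\rangle\ge\tau\|x-y\|^2$;

(ii) $F$ is $\phi$-monotone if $\langle F(x)-F(y),\phi(x)-\phi(y)\rangle\ge0$;

(iii) $F$ is $\vartheta$-inverse strongly $\phi$-monotone if the inner product in (ii) is at least $\vartheta\|F(x)-F(y)\|^2$.

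For $\phi=I$, a standard tool is Tseng's forward-backward-forward method [22]. Its relaxed form, studied by Boţ, Csetnek and Vuong [4], is

$$\begin{cases}y_n=\mathrm{proj}_C[u_n-\lambda F(u_n)],\\ u_{n+1}=(1-\sigma)u_n+\sigma[y_n+\lambda(F(u_n)-F(y_n))].\end{cases}\tag{1.2}$$

In this case the complexity is understood. For monotone Lipschitz $F$, the optimal number of evaluations needed to reach residual $\varepsilon$ has order $1/\varepsilon$, see [6, 8, 24].

Yin, Hussain and Asiri [23] combined (1.2) with a nonlinear, strongly monotone transformation $\phi$ of $C$ onto itself. They considered the split problem

$$x^\dagger\in\mathrm{Sol}(C,F,\phi)\quad\text{and}\quad\langle\psi(y),y-\phi(x^\dagger)\rangle\ge0,\ \ \forall y\in C,\tag{1.3}$$

with $F$ inverse strongly $\phi$-monotone. Their new iterate is defined by an equation

$$\phi(x_{n+1})=(1-\rho_n)\phi(x_n)+\rho_n\hat x_n,\tag{1.4}$$

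so $\phi$ is evaluated and inverted in every step. Related methods also need the transformation. For monotone pairs of operators, Adly, Cojocaru and Le [1] use $\phi^{-1}$, while Le, Dao and Théra [13] use $(\gamma F+\phi)^{-1}$. The methods for hidden monotone problems in [10, 21] use the representation map or its Jacobian.

Suppose instead that $x$ is a control, $\phi(x)$ is an unobserved state, and only the response $F(x)$ can be measured. The usual assumptions for nonmonotone problems, such as the weak Minty condition [9] and negative comonotonicity [11], do not cover this situation.

**Example 1.1.** Regard complex $\ell^2$ as a real Hilbert space and let $0<\theta<\pi/2$. Put $C=H$, $\phi(x)=e^{i\theta}x$ and $F(x)=(\zeta_jx_j)_{j\ge1}$, where $\zeta_j=e^{i(\pi+\theta)/2}/j$. Then $F$ is $\sin(\theta/2)$-inverse strongly $\phi$-monotone, and $0$ is the only solution. The unit vectors satisfy
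$$\langle F(e_j),e_j\rangle=-j\sin(\theta/2)\|F(e_j)\|^2,$$
so the weak Minty condition fails for every constant. Method (1.2) multiplies the $j$th coordinate by $1-\sigma\lambda\zeta_j+\sigma\lambda^2\zeta_j^2$. For any $\sigma,\lambda>0$, this number has modulus greater than one when $j$ is large.

We determine the cost of solving (1.1) with no access to $\phi$. The exponent is governed by the asymmetry of $\phi$. For differentiable $\phi$, the relevant condition is that every derivative $B=\phi'(x)$ satisfies

$$\cos\theta\,|\langle Bu,v\rangle-\langle Bv,u\rangle|\le\sin\theta\,(\langle Bu,u\rangle+\langle Bv,v\rangle),\quad\forall u,v\in H,\tag{1.5}$$

with $0\le\theta<\pi/2$. This is the classical angle-boundedness condition ([5]). Definition 2.1 extends it to nonsmooth maps. Set

$$\beta=1-\frac{2\theta}{\pi},\qquad p=\frac1\beta=\frac{\pi}{\pi-2\theta}.\tag{1.6}$$

Let $F$ be Lipschitz and $\phi$-monotone, and let $\phi$ be a strongly monotone Lipschitz bijection of $C$ which preserves normal cones. For solvable problems of this kind, we prove that the dimension-free deterministic complexity has exact order $\varepsilon^{-p}$. It is attained by a strongly convergent algorithm. Three consequences follow.

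- An unknown gradient transformation allows the order $1/\varepsilon$, whatever its condition number $\kappa$.
- Over all admissible transformations with condition number $\kappa$, the exact exponent is $\pi/(2\arcsin(1/\kappa))$.
- For (1.3) with $C=H$, inverse strongly $\phi$-monotone $F$ and monotone Lipschitz $\psi$, the exponent is exactly $2p$.

Our algorithm replaces the relaxation in (1.2) by a fractional sum of past residuals. Several ingredients come from earlier work. The weights are those of discrete fractional calculus [14]. For linear problems, the link between fractional order and spectral sectors is due to Matignon [15], and the influence of spectral geometry on iterations is treated in [18]. Reusing the previous operator value goes back to Popov [20], see also [3]. The analysis uses multipliers in the spirit of Zames and Falb [25], the continuation argument of Megretski and Rantzer [16], and a form of recursive regularization [2, 7]. The lower bounds use Nemirovsky's rotation argument [17].

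The main step is the identity (3.19). It matches a boundary inequality for $\phi$, obtained by harmonic extension in the iteration index, with the $\phi$-monotonicity of $F$ at all pairs of iterates. No angle is lost in this matching, which is why the exponent is exact.

## 2. PRELIMINARIES

Let $N_C(x)$ be the normal cone of $C$ at $x\in C$. Thus $y=\mathrm{proj}_C[u]$ if and only if $y\in C$ and $u-y\in N_C(y)$. For $T:C\to H$, put
$$\mathrm{res}_T(x)=\mathrm{dist}(0,T(x)+N_C(x)).$$

We use two classical facts about an operator $A$ on a nonempty closed convex set $D$ (see [12]). If $A$ is strongly monotone and Lipschitz, then $A+N_D$ has exactly one zero. If $A$ is monotone and continuous, then the zeros of $A+N_D$ are exactly the points $w\in D$ with $\langle A(y),y-w\rangle\ge0$ for all $y\in D$. In particular, they form a closed convex set (Minty's lemma).

**Definition 2.1.** Let $0\le\theta<\pi/2$. A monotone Lipschitz map $\phi:C\to H$ is *$\theta$-sectorial* if the following holds. For every smooth map $X=X(t,s)$ from an open subset of $\mathbb R^2$ into $C$, the map $W=\phi\circ X$ satisfies, almost everywhere,

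$$\cos\theta\,|\langle W_t,X_s\rangle-\langle W_s,X_t\rangle|\le\sin\theta\,(\langle W_t,X_t\rangle+\langle W_s,X_s\rangle).\tag{2.7}$$

Subscripts denote partial derivatives. They exist almost everywhere because $W$ is locally Lipschitz. For Fréchet differentiable $\phi$, condition (1.5) implies (2.7) by the chain rule.

**Lemma 2.1.** *Let $\phi:C\to H$ be $\tau$-strongly monotone and $\Lambda$-Lipschitz. Then $\phi$ is $\arccos(\tau/\Lambda)$-sectorial. If $\phi$ is the restriction of the gradient of a $C^1$ function, then it is $0$-sectorial.*

*Proof.* In the complexification of $H$, the number $\langle W_t+iW_s,X_t+iX_s\rangle$ has real part at least $\tau(\|X_t\|^2+\|X_s\|^2)$ and modulus at most $\Lambda(\|X_t\|^2+\|X_s\|^2)$. Its argument is therefore at most $\arccos(\tau/\Lambda)$ in absolute value, which is (2.7).

If $\phi=\nabla h$, the partial derivatives of $h\circ X$ are the locally Lipschitz functions $\langle W,X_t\rangle$ and $\langle W,X_s\rangle$. Equality of the mixed derivatives gives $\langle W_s,X_t\rangle=\langle W_t,X_s\rangle$ almost everywhere. $\square$

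**Lemma 2.2.** *Let $C=\{x:\langle n_i,x\rangle\le b_i,\ i=1,\dots,m\}$, where $m\ge0$, $n_i\neq0$, and $\langle n_i,n_j\rangle\le0$ for $i\ne j$. If $\phi:C\to C$ is strongly monotone and onto, then $N_C(\phi(x))=N_C(x)$ for all $x\in C$.*

*Proof.* Suppose that constraint $i$ is active at $x$ but not at $\phi(x)$. For small $t>0$, the point $\phi(x)+tn_i$ lies in $C$, so it equals $\phi(y)$ for some $y\ne x$. This gives the contradiction
$$0<\langle\phi(y)-\phi(x),y-x\rangle=t\langle n_i,y-x\rangle\le0.$$
The same argument applies to the strictly monotone map $\phi^{-1}$. Hence $x$ and $\phi(x)$ have the same active constraints. $\square$

Lemma 2.2 covers the whole space, finite-dimensional boxes and orthants, and products of standard simplices viewed in their affine hulls.

Let $(\cdot,\cdot)$ be the inner product of $\ell^2=\ell^2(\mathbb Z;H)$, and put $\hat\xi(\omega)=\sum_n\xi_ne^{-in\omega}$. We identify a bounded function on $[-\pi,\pi]$ with the Fourier multiplier it defines. All multipliers below preserve real sequences. Set
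$$d(\omega)=2|\sin(\omega/2)|,\qquad E(\omega)=\sin\theta+i\cos\theta\,\mathrm{sgn}\,\omega=e^{i(\beta\pi/2)\,\mathrm{sgn}\,\omega},$$
and write $|\xi|_\gamma^2=(d^\gamma\xi,\xi)$. In particular, $|\xi|_2^2=\sum_n\|\xi_n-\xi_{n-1}\|^2$. On $[-\pi,\pi]$ we have $2|\omega|/\pi\le d\le\min\{|\omega|,2\}$.

**Lemma 2.3.** *Let $\xi,w,g\in\ell^2$ satisfy, for all $n,j$,*
$$\langle g_n-g_j,w_n-w_j\rangle\ge a\|\xi_n-\xi_j\|^2,\qquad\|w_n-w_j\|\le\Lambda\|\xi_n-\xi_j\|.$$
*Then, for $0\le\gamma\le2$,*

$$(d^\gamma g,w)\ge a|\xi|_\gamma^2,\qquad|w|_\gamma\le\Lambda|\xi|_\gamma.\tag{2.8}$$

*Proof.* For $\gamma=0$, let $j\to\infty$ and sum over $n$. For $\gamma>0$, the binomial series gives
$$d^\gamma=2^{\gamma/2}\sum_{j\ge1}b_j(1-\cos^j\omega),\qquad b_j\ge0,\quad\sum_jb_j=1.$$
Each $\cos^j\omega$ is a convex combination of the functions $\cos k\omega$. Hence $d^\gamma=\sum_{k\ge1}m_k|1-e^{ik\omega}|^2$ with summable $m_k\ge0$. Consequently
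$$(d^\gamma g,w)=\sum_{k\ge1}m_k\sum_n\langle g_{n+k}-g_n,w_{n+k}-w_n\rangle.$$
The same identity holds for the pairs $(\xi,\xi)$ and $(w,w)$, and (2.8) follows termwise. $\square$

**Lemma 2.4.** *Let $\phi$ be $\Lambda$-Lipschitz and $\theta$-sectorial. Let $z\in C$ and $\xi\in\ell^2$, with $z+\xi_n\in C$ for all $n$. Put $w_n=\phi(z+\xi_n)-\phi(z)$. Then*

$$(dE\,\xi,w)\ge-2\Lambda|\xi|_2^2.\tag{2.9}$$

*Proof.* By truncation, we may assume that $\xi$ has finite support. Let $x(t)$ and $w(t)$ be the piecewise linear interpolants of $\xi$ and $w$. Let $X(t,s)$ be the Poisson extension of $x$ to $s>0$. The Poisson kernel is a probability density, so $z+X$ takes values in $C$. Put $W=\phi(z+X)-\phi(z)$.

Since $X$ is harmonic, the locally Lipschitz vector field
$$\big(\langle W,\sin\theta\,X_t+\cos\theta\,X_s\rangle,\ \langle W,\sin\theta\,X_s-\cos\theta\,X_t\rangle\big)$$
has divergence
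$$\sin\theta\,(\langle W_t,X_t\rangle+\langle W_s,X_s\rangle)+\cos\theta\,(\langle W_t,X_s\rangle-\langle W_s,X_t\rangle).$$
This is nonnegative by (2.7). The field is $O(|(t,s)|^{-3})$ at infinity. The divergence theorem on $\{s>s_0\}$ therefore gives
$$\int_{\mathbb R}\langle W,\cos\theta\,X_t-\sin\theta\,X_s\rangle(t,s_0)\,dt\ge0.$$
Let $D$ be the multiplier on $\mathbb R$ with symbol $|\omega|E(\omega)$, so that $\cos\theta\,X_t-\sin\theta\,X_s=DX$. As $s_0\downarrow0$, we have $X(\cdot,s_0)\to x$ in the Sobolev space $H^1$. Hence
$$\int_{\mathbb R}\langle Dx,\phi(z+x)-\phi(z)\rangle\,dt\ge0.$$

Now $\|Dx\|_{L^2}=\|x'\|_{L^2}=|\xi|_2$, and on $[n,n+1]$,
$$\|\phi(z+x(t))-\phi(z)-w(t)\|\le\tfrac\Lambda2\|\xi_{n+1}-\xi_n\|.$$
It follows that

$$\int_{\mathbb R}\langle Dx(t),w(t)\rangle\,dt\ge-\tfrac\Lambda2|\xi|_2^2.\tag{2.10}$$

Linear interpolation multiplies the Fourier transform by $d^2/\omega^2$. By Plancherel's theorem, the left side of (2.10) equals $(J\xi,w)$, where
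$$J(\omega)=d^4\sum_{k\in\mathbb Z}\frac{E(\omega+2\pi k)}{|\omega+2\pi k|^3},\qquad|\omega|\le\pi.$$
Since $d/|\omega|\ge1-\omega^2/24$, the term $k=0$ differs from $dE$ by at most $d\omega^2/8\le0.62\,d^2$. The other terms contribute at most $2d^4\sum_{k\ge1}((2k-1)\pi)^{-3}\le0.28\,d^2$. Thus
$$|((J-dE)\xi,w)|\le|\xi|_2|w|_2\le\Lambda|\xi|_2^2.$$
Together with (2.10), this proves (2.9). $\square$

A *deterministic method* chooses each query point, and its output, as an arbitrary function of the earlier answers. The next lemma is the rotation argument of [17].

**Lemma 2.5.** *Let $H_0\subsetneq H_1\subsetneq\cdots$ be closed subspaces of $H$. Let finitely many maps $F_l:H\to H$ satisfy $F_l(H_j)\subset H_{j+1}$ for all $j$. For every deterministic method making $N$ queries, there is an orthogonal operator $U$ such that the method, given the values of all the maps $UF_lU^{-1}$, outputs a point of $UH_{2N+1}$.*

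*Proof.* Regard the output as query $N+1$, and put $U_0=I$. Suppose that, for the maps $U_iF_lU_i^{-1}$, the first $i$ queries lie in $U_iH_{2i-1}$. Their answers lie in $U_iH_{2i}$ and determine the next query $x$. Choose an orthogonal $O$ that fixes $H_{2i}$ pointwise and satisfies $O^{-1}U_i^{-1}x\in H_{2i+1}$. Replacing $U_i$ by $U_{i+1}=U_iO$ changes no earlier answer, and the first $i+1$ queries lie in $U_{i+1}H_{2i+1}$. Take $U=U_{N+1}$. $\square$

## 3. MAIN RESULTS

We first give the algorithm and its analysis, and then the matching lower bounds. Our assumptions are the following.

- (A1): $\phi:C\to C$ is onto, $\tau$-strongly monotone, $\Lambda$-Lipschitz and $\theta$-sectorial.
- (A2): $N_C(\phi(x))=N_C(x)$ for every $x\in C$.
- (A3): $F:C\to H$ is $L$-Lipschitz and $\phi$-monotone, and $\mathrm{Sol}(C,F,\phi)\ne\emptyset$.

**Remark 3.1.** Under (A1) and (A2), a point $x$ solves (1.1) if and only if $\mathrm{res}_F(x)=0$. On the sets of Lemma 2.2, (A2) follows from (A1). On general sets some such assumption is needed. If $C$ is the unit disc, $F$ is a nonzero constant and $\phi$ is a small rotation, then the solution depends on the rotation, about which $F$ says nothing.

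Let $\beta$ and $p$ be as in (1.6), and put
$$\kappa=\frac\Lambda\tau,\qquad\sigma=\frac1{16\kappa},\qquad\lambda=\frac\sigma L,\qquad c_j=\frac{\beta(\beta+1)\cdots(\beta+j-1)}{j!}\quad(j\ge1).$$

**Algorithm 3.1.** Let $T:C\to H$, $v\in C$ and an integer $N\ge1$ be given. Set $y_{-1}=v$.

Step 1. For $n=0,\dots,N-1$, compute

$$\begin{cases}u_n=v-\sigma\sum_{j=0}^{n-1}c_{n-j}\,g_j,\\ y_n=\mathrm{proj}_C[u_n-\lambda T(y_{n-1})],\\ g_n=u_n-y_n+\lambda[T(y_n)-T(y_{n-1})].\end{cases}\tag{3.11}$$

Step 2. Return $\bar y=\frac1N\sum_{n=0}^{N-1}y_n$.

The vector $g_{N-1}$ is not needed, so this takes $N$ evaluations and $N$ projections. For $\theta=0$ all $c_j$ equal one, and (3.11) is (1.2) with the value at $u_n$ replaced by the value at $y_{n-1}$.

For $k\ge0$ and $a\in H$, put
$$\mu_k=4^{-k}L,\qquad T_{k,a}(x)=F(x)+\mu_k(x-a),$$
$$c_*=\frac{40p\kappa^2}{\sigma^3},\qquad\delta=\frac1{338\kappa^3},\qquad N_k=\big\lceil(2^kc_*/\delta)^{2p}\big\rceil.$$

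**Algorithm 3.2.** Let $x_0\in C$.

Step 1. Let $A_k(a,v)$ be the output of Algorithm 3.1 for $T_{k,a}$, $v$ and $N_k$.

Step 2. For $u\in C$, define recursively

$$\begin{aligned}P_0(a,u)&=\mathrm{proj}_C[u-T_{0,a}(u)/(2L)],\\ S_k(a,u)&=P_k\big(a,A_k(a,P_k(a,u))\big),\\ P_{k+1}(a,u)&=S_k\big((a+3u)/4,\,u\big).\end{aligned}\tag{3.12}$$

Step 3. For $k=0,1,\dots$, compute $x_{k+1}=S_k(x_0,x_k)$.

The transformation enters these algorithms only through the two numbers $\kappa$ and $\theta$.

**Theorem 3.1.** *Assume (A1)–(A3). Let $x^*\in\mathrm{Sol}(C,F,\phi)$ and $R\ge\|x_0-x^*\|$. Then the sequence generated by Algorithm 3.2 converges strongly to the unique $\bar x\in\mathrm{Sol}(C,F,\phi)$ such that*

$$\langle\bar x-x_0,\phi(y)-\phi(\bar x)\rangle\ge0,\quad\forall y\in\mathrm{Sol}(C,F,\phi).\tag{3.13}$$

*Moreover,*

$$\|x_k-x_0\|\le6\kappa R,\qquad\mathrm{res}_F(x_{k+1})\le10\kappa LR\,4^{-k}.\tag{3.14}$$

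*Computing $x_1,\dots,x_{k+1}$ takes $O(4^{kp})$ evaluations of $F$ and projections onto $C$. Hence, for $0<\varepsilon\le LR$, residual $\varepsilon$ is reached after $O((LR/\varepsilon)^p)$ evaluations. The implied constants depend only on $\kappa$ and $\theta$.*

*Proof.* We divide the proof into six parts.

*Part 1. Regularized problems.* Let $T(x)=F(x)+\mu(x-a)$ with $0\le\mu\le L$. This operator is $2L$-Lipschitz. If $b\in(T+N_C)(x)$ and $b'\in(T+N_C)(x')$, then (A1)–(A3) give

$$\langle b-b',\phi(x)-\phi(x')\rangle\ge\mu\tau\|x-x'\|^2.\tag{3.15}$$

If $\mu>0$, then $T\circ\phi^{-1}$ is Lipschitz and strongly monotone on $C$. By (A2), every $b\in H$ therefore belongs to $(T+N_C)(x)$ for exactly one $x$. In this case (3.15) yields

$$\|x-x'\|\le\frac\kappa\mu\|b-b'\|.\tag{3.16}$$

Next let $\mu\ge0$ and $\nu>0$. Suppose that $0\in(T+N_C)(z)$ and $\nu(u-z')\in(T+N_C)(z')$. Then (3.15) gives $\langle u-z',\phi(z')-\phi(z)\rangle\ge0$. Hence

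$$\tau\|z'-z\|^2\le\langle u-z,\phi(z')-\phi(z)\rangle,\qquad\|z'-u\|\le2\kappa\|u-z\|.\tag{3.17}$$

In Parts 2–4, we fix $T$ with $0<\mu\le L$ and let $z$ be the zero of $T+N_C$. To a sequence $(y_n)$ in $C$ we attach
$$\xi_n=y_n-z,\qquad w_n=\phi(y_n)-\phi(z),\qquad e_n=\lambda[T(y_n)-T(y_{n-1})].$$
Note that $\|e_n\|\le2\sigma\|\xi_n-\xi_{n-1}\|$.

*Part 2. A multiplier inequality.* For $|\zeta|<1$, put
$$K(\zeta)=1+\sigma\sum_{j\ge1}c_j\zeta^j=1-\sigma+\sigma(1-\zeta)^{-\beta},\qquad G=1/K.$$
We have $\mathrm{Re}\,K\ge1-\sigma$ and $G(0)=1$. Thus $G$ defines a causal convolution whose norm on $\ell^2$ is at most $2$. For $\zeta=e^{-i\omega}$,
$$K=1-\sigma+\sigma d^{-\beta}\,\overline E\,e^{i\beta\omega/2}.$$
In particular, $|G|\le d^\beta/\sigma$.

Let $K_0=1-\sigma+\sigma d^{-\beta}\overline E$. The last terms of $K$ and $K_0$ have equal moduli. Their arguments have absolute values $\beta(\pi-|\omega|)/2$ and $\beta\pi/2$, respectively. Therefore
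$$|K_0|\le|K|,\qquad|K-K_0|=\sigma d^{-\beta}|e^{i\beta\omega/2}-1|\le\sigma d^{1-\beta}.$$
Define

$$M=d^{1+\beta}|K_0|^2=(1-\sigma)^2d^{1+\beta}+2\sigma(1-\sigma)\sin\theta\;d+\sigma^2d^{1-\beta}.\tag{3.18}$$

The coefficients are nonnegative and the exponents lie in $[0,2]$, so Lemma 2.3 applies to each term. Also, $\sigma^2d^{1-\beta}\le M\le4d^{1-\beta}$. From $MG=d^{1+\beta}\overline{K_0}\,K_0/K$ we obtain

$$MG=(1-\sigma)d^{1+\beta}+\sigma dE+Z,\qquad|Z|\le\sigma d^2,\qquad|MG|\le2d.\tag{3.19}$$

Suppose that $\xi\in\ell^2$. Apply Lemma 2.3 with $g=\xi$ to the first term of (3.19), and Lemma 2.4 to the second. Since $d^2\le2d^{1+\beta}$ and $\sigma\Lambda=\tau/16$,
$$(MG\xi,w)\ge\Big(\frac{(1-\sigma)\tau}2-3\sigma\Lambda\Big)|\xi|_2^2\ge\frac\tau4|\xi|_2^2.$$
On the other hand,
$$|(MGe,w)|\le2\|e\|\,|w|_2\le4\sigma\Lambda|\xi|_2^2=\frac\tau4|\xi|_2^2.$$
Consequently,

$$(MG(\xi-e),w)\ge0\quad\text{whenever }\xi\in\ell^2.\tag{3.20}$$

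*Part 3. A forced recursion.* Fix an integer $m\ge1$. For $t\ge0$ and a sequence $f$ that vanishes for $n<-m$, consider

$$g+t\xi+G(\xi-e)=f,\qquad g_n\in\lambda(T+N_C)(y_n),\tag{3.21}$$

with $y_n=z$ and $g_n=0$ for $n<-m$. At time $n$, the equation prescribes the value of $(1+t)y_n+[g_n-\lambda T(y_n)]$ in terms of $f_n$ and the past. The bracket lies in $N_C(y_n)$, so $y_n$ is a projection of a known vector. Thus (3.21) has a unique solution, which depends causally on $f$.

We claim that $f\in\ell^2$ implies $\xi\in\ell^2$ and

$$|\xi|_{1-\beta}\le\frac{2\kappa}{\sigma\lambda\mu}|f|_{1-\beta}.\tag{3.22}$$

First assume that $\xi\in\ell^2$. Then $w,e,g\in\ell^2$. Pair (3.21) with $Mw$. By (3.15), (3.20) and Lemma 2.3,
$$\lambda\mu\tau(M\xi,\xi)\le(Mf,w)\le\Lambda(Mf,f)^{1/2}(M\xi,\xi)^{1/2}.$$
This gives (3.22). Pairing (3.21) with $w$ instead gives
$$\frac{\lambda\mu}\kappa\|\xi\|\le\|f\|+\|G\xi\|+\|Ge\|\le\|f\|+(\sigma^{-1}+2)|\xi|_{2\beta}.$$
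For every $\alpha>0$ there is $C_\alpha$ with $d^{2\beta}\le\alpha^2+C_\alpha^2d^{1-\beta}$. Hence $|\xi|_{2\beta}\le\alpha\|\xi\|+C_\alpha|\xi|_{1-\beta}$. Choosing $\alpha$ small and using (3.22), we find

$$\|\xi\|\le\Gamma\|f\|,\tag{3.23}$$

where $\Gamma$ does not depend on $t\ge0$ or on $f$.

It remains to prove that $\xi\in\ell^2$. Call $t$ *good* if this holds for every input $f\in\ell^2$. Let $\Pi_j$ denote truncation to the times $n\le j$. Pairing (3.21) with $\Pi_jw$ and using causality gives
$$t\|\Pi_j\xi\|\le\kappa\big(\|f\|+4\|\Pi_j\xi\|\big).$$
So every $t>4\kappa$ is good.

Now let $t$ be good, and let $t'\ge0$ satisfy $|t-t'|\le1/(2\Gamma)$. The solution for $t'$ with input $f$ is the solution for $t$ with input $f+(t-t')\xi$. Truncate this input at time $j$. Causality and (3.23) give
$$\|\Pi_j\xi\|\le\Gamma\|f\|+\tfrac12\|\Pi_j\xi\|.$$
Hence $t'$ is good. Finitely many such steps reach any $t\ge0$, and the claim follows.

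*Part 4. The estimate for Algorithm 3.1.* We show that its output satisfies

$$\|\bar y-z\|\le c_*\Big(\frac L{\mu N^\beta}\Big)^{1/2}\frac{\mathrm{res}_T(v)}\mu.\tag{3.24}$$

Choose $r\in(T+N_C)(v)$ of least norm. Put $\rho=\kappa\|r\|/\mu$ and $m=\lceil(L/\mu)^p\rceil$, so that $L/\mu\le m^\beta\le2L/\mu$.

For the analysis, we extend the run to negative times. For $n<-m$, put $y_n=z$ and $g_n=0$. For $-m\le n\le-1$, put
$$g_n=\frac{n+m+1}m\,\lambda r,$$
and let $y_n$ be the point with $g_n\in\lambda(T+N_C)(y_n)$. Then $y_{-1}=v$, as in the algorithm. By (3.16), $\|v-z\|\le\rho$ and $\|y_n-y_{n-1}\|\le\rho/m$ for $n<0$. For $0\le n<N$, the inclusion $g_n\in\lambda(T+N_C)(y_n)$ follows from (3.11).

Let $g^-$ equal $g$ at negative times and zero elsewhere. Define $\eta_n=\xi_n-e_n$ for $n<0$ and $\eta_n=v-z$ for $0\le n<N$. After that, let $\eta$ decrease linearly to zero in $m$ steps and remain zero. The increments $(\Delta\eta)_n=\eta_n-\eta_{n-1}$ have norm at most $2\rho/m$, and at most $3m$ of them are nonzero.

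By (3.11), the identity $K(g-g^-)=\eta-\xi+e$ holds at all times $n<N$; at negative times both sides vanish. Apply $G$. It follows that, up to time $N-1$, our sequences coincide with the solution of (3.21) for
$$t=0,\qquad f=g^-+G\eta\in\ell^2.$$
We continue them as that solution, so that (3.22) applies.

We now estimate $f$, splitting each integral at $|\omega|=1/m$. Since $\|\widehat{g^-}\|\le\lambda\|r\|\min\{m,2/d\}$,
$$|g^-|_{1-\beta}^2\le\frac{\lambda^2\|r\|^2}\pi(1+\pi^2p)\,m^\beta\le4p\lambda^2\|r\|^2m^\beta.$$
For $\eta$, use $\|\widehat{\Delta\eta}\|\le6\rho$ at low frequencies and $\|\Delta\eta\|^2\le12\rho^2/m$ at high frequencies. This gives
$$\sigma^2|G\eta|_{1-\beta}^2\le\frac1{2\pi}\int_{-\pi}^\pi d^{\beta-1}\|\widehat{\Delta\eta}\|^2\,d\omega\le(18p+6\pi)\rho^2m^{-\beta}\le37p\rho^2m^{-\beta}.$$
By the choice of $m$, these two bounds and (3.22) yield
$$|f|_{1-\beta}\le\frac{8\kappa\sqrt p}\sigma\frac{\|r\|}{\sqrt{L\mu}},\qquad|\xi|_{1-\beta}\le\frac{16\kappa^2\sqrt p}{\sigma^3}\Big(\frac L\mu\Big)^{1/2}\frac{\|r\|}\mu.$$
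Finally, by the Cauchy–Schwarz inequality and a splitting at $|\omega|=1/N$,
$$\|\bar y-z\|^2\le|\xi|_{1-\beta}^2\cdot\frac1{2\pi}\int_{-\pi}^\pi d^{\beta-1}\min\Big\{1,\frac2{Nd}\Big\}^2d\omega\le6pN^{-\beta}|\xi|_{1-\beta}^2.$$
Since $16\sqrt6<40$, this proves (3.24).

*Part 5. The recursion (3.12).* Let $z_k(a)$ be the zero of $T_{k,a}+N_C$, and write $\mathrm{res}_{k,a}$ for the corresponding residual. By (3.24) and the choice of $N_k$,
$$\|A_k(a,v)-z_k(a)\|\le\delta\,\mathrm{res}_{k,a}(v)/\mu_k.$$
We prove by induction that, for all $a\in H$ and $u\in C$,

$$\mathrm{res}_{k,a}(P_k(a,u))\le13\kappa\mu_k\|u-z_k(a)\|,\tag{3.25}$$

$$\mathrm{res}_{k,a}(S_k(a,u))\le\frac{\mu_k}{2\kappa}\|u-z_k(a)\|,\qquad\|S_k(a,u)-z_k(a)\|\le\tfrac12\|u-z_k(a)\|.\tag{3.26}$$

Let $v=P_0(a,u)$. The map $P_0(a,\cdot)$ is $2$-Lipschitz and fixes $z_0(a)$, so $\|u-v\|\le3\|u-z_0(a)\|$. The vector $2L(u-v)+T_{0,a}(v)-T_{0,a}(u)$ belongs to $(T_{0,a}+N_C)(v)$ and has norm at most $4L\|u-v\|$. This gives (3.25) for $k=0$.

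Assume (3.25) for $k$. Applying it before and after $A_k$ gives the first inequality of (3.26), because $(13\kappa)^2\delta=1/(2\kappa)$. The second follows from (3.16).

Now put $a'=(a+3u)/4$ and $v=P_{k+1}(a,u)=S_k(a',u)$. We have
$$T_{k,a'}(x)=T_{k+1,a}(x)+3\mu_{k+1}(x-u).$$
Using (3.26) and then (3.17), we get
$$\begin{aligned}\mathrm{res}_{k+1,a}(v)&\le\mathrm{res}_{k,a'}(v)+3\mu_{k+1}\|v-u\|\\&\le\big(2+\tfrac92\big)\mu_{k+1}\|u-z_k(a')\|\le13\kappa\mu_{k+1}\|u-z_{k+1}(a)\|.\end{aligned}$$
This completes the induction.

The number $s_k$ of evaluations, or of projections, used by $S_k$ satisfies $s_k=2s_{k-1}+N_k$, with $s_{-1}=1$. Since $N_k=O(4^{kp})$ and $4^p>2$, we obtain $s_0+\dots+s_k=O(4^{kp})$.

*Part 6. Rate and strong convergence.* Put $z_k=z_k(x_0)$. By (3.17) with $T=F$, we have $\|z_k-x_0\|\le2\kappa R$. If $\|x_k-x_0\|\le6\kappa R$, then $\|x_k-z_k\|\le8\kappa R$, and (3.26) gives $\|x_{k+1}-x_0\|\le6\kappa R$. Moreover,
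$$\mathrm{res}_F(x_{k+1})\le\mathrm{res}_{k,x_0}(x_{k+1})+\mu_k\|x_{k+1}-x_0\|\le4\mu_kR+6\kappa\mu_kR.$$
This proves (3.14).

By Minty's lemma for $F\circ\phi^{-1}$, the set $\Sigma=\phi(\mathrm{Sol}(C,F,\phi))$ is closed and convex. The map $\phi^{-1}-x_0$ is strongly monotone and Lipschitz on $\Sigma$, so (3.13) has a unique solution $\bar x$.

For every $y\in C$,
$$\langle F(y),\phi(y)-\phi(z_k)\rangle\ge\langle F(z_k),\phi(y)-\phi(z_k)\rangle\ge-\mu_k\langle z_k-x_0,\phi(y)-\phi(z_k)\rangle\to0.$$
Hence every weak cluster point of the bounded sequence $\{\phi(z_k)\}$ lies in $\Sigma$. By (3.17) and (3.13),
$$\tau\limsup_k\|z_k-\bar x\|^2\le\limsup_k\langle x_0-\bar x,\phi(z_k)-\phi(\bar x)\rangle\le0.$$
Thus $z_k\to\bar x$. Finally, (3.26) gives
$$\|x_{k+1}-\bar x\|\le\tfrac12\|x_k-\bar x\|+\tfrac32\|z_k-\bar x\|,$$
and so $x_k\to\bar x$. $\square$

We turn to the split problem with $C=H$ and a monotone continuous $\psi$. By Minty's lemma, (1.3) asks for a common zero of $F$ and $\chi=\psi\circ\phi$. A query at $x$ now returns $F(x)$ and $\chi(x)$.

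**Corollary 3.1.** *Let $C=H$, let $\phi$ satisfy (A1), and let $\psi$ be monotone. Suppose that $F$ and $\chi$ are $L$-Lipschitz and that $F$ is $\frac\tau{2L}$-inverse strongly $\phi$-monotone. Suppose that (1.3) has a solution $x^*$ with $\|x_0-x^*\|\le R$. Then Algorithm 3.2, applied to $F+\chi$ with Lipschitz constant $2L$, converges strongly to a solution of (1.3). For $0<\varepsilon\le LR$, it reaches $\|F(x)\|+\|\chi(x)\|\le\varepsilon$ after $O((LR/\varepsilon)^{2p})$ queries.*

Any constant $\vartheta>0$ of inverse strong $\phi$-monotonicity is covered by increasing $L$.

*Proof.* The operator $\chi$ is $\phi$-monotone. Hence so is $F+\chi$, and
$$\frac\tau{2L}\|F(x)\|^2\le\langle F(x)+\chi(x),\phi(x)-\phi(x^*)\rangle\le\Lambda\|F(x)+\chi(x)\|\,\|x-x^*\|.$$
Every zero of $F+\chi$ is therefore a common zero, and Theorem 3.1 gives strong convergence. By (3.14),
$$\|(F+\chi)(x_{k+1})\|\le20\kappa LR\,4^{-k},\qquad\|x_{k+1}-x^*\|\le7\kappa R.$$
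It follows that $\|F(x_{k+1})\|+\|\chi(x_{k+1})\|\le54\kappa^{3/2}LR\,2^{-k}$, at a cost of $O(4^{kp})$ queries. $\square$

Both orders are optimal. By Lemma 2.1, the condition $\cos\theta\ge\tau/\Lambda$ below is no restriction.

**Theorem 3.2.** *Let $C=H$ be separable and infinite-dimensional. Let $L,R,\tau,\Lambda>0$, $0\le\theta<\pi/2$ and $\cos\theta\ge\tau/\Lambda$. Consider a deterministic method that makes $N$ queries and outputs a point $x$.*

(i) *If the queries return values of $F$, then there are a linear $\phi$ satisfying (A1) and an affine, $L$-Lipschitz, $\frac\tau{2L}$-inverse strongly $\phi$-monotone $F$, with a zero of norm $R$, for which*
$$\|F(x)\|\ge\frac{\cos\theta}{20}\,\frac{LR}{(4N+4)^\beta}.$$

(ii) *If the queries return values of $F$ and $\chi$, then there are affine data satisfying the hypotheses of Corollary 3.1, with $x_0=0$, for which*
$$\|F(x)\|+\|\chi(x)\|\ge\frac{\sqrt{\cos\theta}}{24}\,\frac{LR}{(4N+4)^{\beta/2}}.$$

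*Proof.* On $\ell^2(\mathbb Z;\mathbb R)$, let $(Vx)_j=x_{j-1}$, and let $H_j$ consist of the sequences supported on $(-\infty,j]$. Put
$$\Psi(\zeta)=(1-\zeta)^\beta+(1-\zeta)^{2\beta},\qquad q=1-\frac1{4N+4},\qquad\mu=\frac{\Psi(q)}q.$$
Then $(4N+4)^{-\beta}\le\mu\le4$. The Taylor coefficients of $\Psi$ are absolutely summable, so
$$B=\mu I-V\Psi(V^{-1})$$
is a bounded operator with $BH_j\subset H_{j+1}$.

Let $x^*_j=R\sqrt{1-q^2}\,q^j$ for $j\ge0$, and $x^*_j=0$ for $j<0$. For $j\ge1$, we have $(V\Psi(V^{-1})x^*)_j=\Psi(q)x^*_{j-1}=\mu x^*_j$. Therefore

$$\|x^*\|=R,\qquad Bx^*\in H_0,\qquad\mathrm{dist}(x^*,H_{2N+1})=Rq^{2N+2}\ge R/2.\tag{3.27}$$

Let $Q$ be the orthogonal operator with symbol $e^{i\theta\,\mathrm{sgn}\,\omega}$. It satisfies $\langle Qx,x\rangle=\cos\theta\,\|x\|^2$, so $\Lambda Q$ satisfies (A1) by Lemma 2.1.

For $0<\omega<\pi$ and $t=1-\omega/\pi$, the symbol of $B$ is
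$$b(\omega)=\mu+d^\beta e^{it(\pi/2+\theta)}+d^{2\beta}e^{2it\theta},$$
and $b(-\omega)=\overline{b(\omega)}$. After multiplication by $e^{-i\theta}$, the middle term has argument in $[-\theta,\pi/2]$, and the other two have arguments in $[-\theta,\theta]$. Hence
$$\mathrm{Re}(be^{-i\theta})\ge\cos\theta\,(\mu+d^{2\beta}).$$
Also, $|b|\le\mu+3d^\beta\le10$ and $|b|^2\le18(\mu+d^{2\beta})$. Thus

$$\|B\|\le10,\qquad\langle Bx,Qx\rangle\ge\frac{\cos\theta}{18}\|Bx\|^2,\qquad\langle Bx,Qx\rangle\ge\mu\cos\theta\,\|x\|^2.\tag{3.28}$$

(i) Take $\phi=\Lambda Q$ and $F(x)=\frac L{10}B(x-x^*)$. By (3.28), $F$ has the required properties, and by (3.27) it maps $H_j$ into $H_{j+1}$ for $j\ge0$. For $x\in H_{2N+1}$,
$$\|F(x)\|\ge\frac L{10}\,\mu\cos\theta\,\|x-x^*\|\ge\frac{\mu\cos\theta}{20}LR.$$
All hypotheses are preserved by orthogonal conjugation, so Lemma 2.5 proves (i).

(ii) Work in $\mathbb R\oplus\ell^2(\mathbb Z;\mathbb R)$. Let $v$ be the unit vector in the direction of the component of $x^*$ orthogonal to $H_{2N+1}$. Then $\langle v,x^*\rangle\ge R/2$. Put $\alpha=\sqrt{\mu\cos\theta}\le2$ and
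$$\phi(s,x)=\Lambda(s,Qx),\qquad F(s,x)=\frac L{12}(s,0),$$
$$\chi(s,x)=\frac L{12}\big(s+\alpha\langle v,x-x^*\rangle,\ B(x-x^*)\big).$$
Again $\phi$ satisfies (A1). The operators $F$ and $\chi$ are $L$-Lipschitz and vanish at $(0,x^*)$, and $F$ is $\frac\tau{2L}$-inverse strongly $\phi$-monotone. By (3.28),
$$s^2+\alpha s\langle v,x\rangle+\langle Bx,Qx\rangle\ge s^2-\alpha|s|\,\|x\|+\alpha^2\|x\|^2\ge0,$$
so $\psi=\chi\circ\phi^{-1}$ is monotone.

Both $F$ and $\chi$ map $\mathbb R\oplus H_j$ into $\mathbb R\oplus H_{j+1}$ for $j\ge0$. On $\mathbb R\oplus H_{2N+1}$, their first coordinates differ by $\frac L{12}\alpha\langle v,x^*\rangle\ge\alpha LR/24$. Lemma 2.5 proves (ii). $\square$

## 4. CONCLUDING REMARKS

Under (A1)–(A3), problem (1.1) can be solved without the inversion (1.4), and without a single value of $\phi$. Theorems 3.1 and 3.2 show that its dimension-free deterministic complexity is
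$$\Theta\big((LR/\varepsilon)^{\pi/(\pi-2\theta)}\big).$$
The lower bound uses affine data, so nonlinearity and nonsmoothness of $F$ and $\phi$ affect only the constant. For fixed $\theta$, the same is true of the condition number of $\phi$. For the split problem of Corollary 3.1, the exponent doubles.

Compared with the hypotheses of [23], Theorem 3.1 needs neither weak continuity of $\phi$ nor inverse strong $\phi$-monotonicity of $F$. It does need Lipschitz continuity of $\phi$, condition (A2), and upper bounds for $L$, $\kappa$ and $\theta$. Our constants are very large and have not been optimized. We count evaluations and projections, but not the storage and arithmetic for the sums in (3.11).

The split result is limited to $C=H$ and monotone $\psi$. In particular, it does not address the question in [23] about condition (p) for quasimonotone operators. Our proof compares all pairs of iterates through (3.18), and quasimonotonicity does not supply these comparisons. This leaves the following problem: for an unknown $\theta$-sectorial transformation, does the exponent $2p$ remain valid when $\psi$ is only quasimonotone?
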